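# A Tower of Exponentials in Online Subspace Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Crammer's model of online de-noising, a linear filter is scored against the unrevealed projection of each input onto a hidden $k$-dimensional subspace. His loss bound for bounded noise disregards squared errors of up to four times the squared noise radius. We ask how large the filter must be, in rank, trace or Frobenius norm, to replace four by a smaller constant $\kappa$ and keep the cumulative loss bounded in every ambient dimension. There are thresholds $4=\kappa_0>\kappa_1>\cdots\to1$ with the following property. If $\kappa_h<\kappa<\kappa_{h-1}$, the signal-to-noise ratio is fixed and large enough, and $k$ is large, then the answer is a tower of $h$ exponentials in $\Theta(k)$. For $\kappa=1+\delta$ the height is $(1+o(1))\pi/(2\sqrt\delta)$ as $\delta\to0$. The lower bound holds for randomized algorithms and i.i.d. inputs.

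## 1 Introduction and Problem Setting

Crammer [1] introduced a worst-case model of subspace tracking in which the learner never sees the quantity it is asked to predict. On round $i$ it chooses a $d\times d$ matrix $P_i$, receives a point $\mathbf x_i$ with $\|\mathbf x_i\|\le R$, and outputs $P_i\mathbf x_i$. The output is compared with the clean point $Q\mathbf x_i$. We call $Q$ a *target* for the sequence if it is an orthogonal projection of rank at most $k$ and $\frac12\|\mathbf x_i-Q\mathbf x_i\|^2\le\epsilon$ for all $i$. The learner knows $k$, $\epsilon$ and $R$.

We scale the data so that $2\epsilon=1$. Then $R\ge1$ is a signal-to-noise ratio, and the loss with tolerance $\kappa\epsilon$ is

$$\ell_{\kappa\epsilon}(Q\mathbf x,P\mathbf x)=\big(\|P\mathbf x-Q\mathbf x\|-\sqrt\kappa\big)_+^2 .$$

Theorem 2 of [1] states that the PST algorithm of that paper satisfies, for every target,

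$$\sum_i\ell_{4\epsilon}(Q\mathbf x_i,P_i\mathbf x_i)\le 2kR^2. \tag{1}$$

Thus the output may be twice as far from the clean point as the noise radius without incurring any loss. We study how far the constant $4$ can be lowered.

The identity matrix has zero loss already at $\kappa=1$, although it filters nothing. To exclude it, [1] bounds the trace or the Frobenius norm of the filter, and proposes bounding the rank as future work. We treat the three restrictions together. A matrix $P$ has *budget* $B$ if it satisfies at least one of

$$\operatorname{rank}(P)\le B,\qquad \|P\|^2\le B,\qquad P\succeq0\ \text{ and }\ \operatorname{Tr}(P)\le B. \tag{2}$$

PST has budget $4k$. Indeed, it starts at zero and projects onto convex sets that contain $Q$, so $\|P_i-Q\|\le\sqrt k$.

Call a budget *sufficient* if in every dimension $d$ some algorithm with that budget has expected cumulative loss bounded uniformly over all sequences and their targets. Let $B^*(\kappa,k,R)$ be the infimum of the sufficient budgets. We define constants $4=\kappa_0>\kappa_1>\cdots\to1$ by explicit finite-dimensional programs. For fixed, large enough $R$ and for $k\to\infty$ we prove that

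$$B^*(\kappa,k,R)=\underbrace{\exp\cdots\exp}_{h}\big(\Theta(k)\big)\qquad\text{if }\ \kappa_h<\kappa<\kappa_{h-1}.$$

For example, budget $k$ suffices for tolerance $4\epsilon$. The required budget is exponential in $k$ for $3\epsilon$, and doubly exponential for $1.5\epsilon$. In particular, no algorithm whose budget is subexponential in $k$ improves the constant $4$ in Eq. (1).

The closest earlier work is [1], whose filtering criterion follows [2]. We know of no earlier lower bound on its tolerance. Online PCA has been studied extensively since, with optimal regret bounds [3, 4] and nearly optimal ones in linear memory [5]. There are also streaming algorithms that fit a subspace under the maximum distance [6]. These works score the learner against the observed point. Our difficulty is that many targets fit the same observations and disagree about the clean points. The factor of two in distance is the familiar guarantee for interpolatory algorithms in optimal recovery [7].

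Several of our tools are borrowed. The upper bound uses the energy increment method of regularity lemmas (see [8]), in a form close to the conditioning argument of [9]. The algorithm combines a standard semidefinite relaxation [10] with passive-aggressive steps [11]. The lower bound uses random small-bias sets (see [12]). Its nested levels follow the idea of the tower constructions of Gowers [13] and Green [14]. We prove the versions that we need.

**Notation:** For a matrix, $\|P\|$ is the Frobenius norm. We write $\exp_0(t)=t$ and $\exp_{h+1}(t)=\exp(\exp_h(t))$. Let $\mathcal K_B=\{P:0\preceq P\preceq I,\ \operatorname{Tr}(P)\le B\}$. The set $\mathcal K_k$ is the convex hull of the orthogonal projections of rank at most $k$. Finally, $\|\mathbf v\|_Z^2=\mathbf v^\top Z\mathbf v$.

## 2 Thresholds

Both bounds reduce to one problem about polygonal paths in the plane. Consider points $(W_j,T_j)$ for $j=0,\dots,2h+1$, and write

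$$w_j=W_{j-1}-W_j,\qquad g_j=T_j-T_{j-1},\qquad \tau=T_{2h+1}.$$

The points form a *profile of depth $h$* if

- (a) $1\ge W_0\ge W_1\ge\dots\ge W_{2h+1}=0$ and $\tau\ge0$;
- (b) $T_j^2+W_j\le1$ for every odd $j$;
- (c) the *energy* $\sum_{j\ge1}g_j^2/w_j$ is at most one.

In (c) we set $0/0=0$, and $g^2/0=\infty$ for $g\ne0$. The *cost* of $\mathbf q=(q_1,\dots,q_h)$ is

$$J(\mathbf q)=\tau^2+\sum_{j=1}^{2h+1}\Big(q_{\lceil j/2\rceil}^2w_j-2\tau q_{\lceil j/2\rceil}g_j\Big),\qquad\text{where } q_{h+1}=1. \tag{3}$$

The *value* of the profile is the minimum of $J$ over $[0,1]^h$. We define $\kappa_h$ to be the largest value of a profile of depth $h$. It is attained by compactness.

Informally, a profile records a chain of improving approximations to a random input. The number $W_j$ is the squared error of the $j$th approximation, and $T_j$ is its component along the noise. The even approximations are linear in the input, and the odd ones are not. A linear filter discards the same fraction $q_l$ of steps $2l-1$ and $2l$. Its budget forces it to discard the last step entirely.

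### 2.1 Analysis

Put $V_l=w_{2l-1}+w_{2l}$ and $G_l=T_{2l}-T_{2l-2}$. The variable $q_l$ enters the cost only through the term $q_l^2V_l-2\tau q_lG_l$. We also use

$$\Phi_j=\tau^2+\sum_{i>j}(w_i-2\tau g_i)=W_j+2\tau T_j-\tau^2\le W_j+T_j^2. \tag{4}$$

By (b), $\Phi_j\le1$ for odd $j$. The first lemma locates the thresholds.

**Lemma 1.** *We have $\kappa_0=4$. For $h\ge1$ we have $\kappa_h\le\kappa_{h-1}$ and $\kappa_h\le\sec^2\frac{\pi}{2h+2}$. Furthermore,*

$$\kappa_h=1+(1+o(1))\frac{\pi^2}{4h^2}\qquad(h\to\infty).$$

*In particular, $\kappa_h>1$ for every $h$.*

*Proof.* At depth zero the cost is $\tau^2+w_1-2\tau g_1\le4$. The profile $(1,2),(0,1)$ attains this bound.

Deleting points $2h-1$ and $2h$ from a profile of depth $h$ merges its last three steps. By Cauchy–Schwarz the energy does not increase. The new cost is the old cost with $q_h=1$. Hence $\kappa_{h-1}\ge\kappa_h$.

For the upper bound let $z_j=\sqrt{w_j}$ and $y_j=\tau g_j/z_j$ for $j\ge1$. By (c) we may also set $y_0^2=\tau^2-\sum_{j\ge1}y_j^2$. Then

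$$J(\mathbf q)=y_0^2+\sum_{j\ge1}(y_j-q_{\lceil j/2\rceil}z_j)^2,\qquad \Phi_i=\sum_{j\le i}y_j^2+\sum_{j>i}(y_j-z_j)^2 .$$

Let $\theta=\pi/(2h+2)$ and choose

$$q_l=\frac{\sin(l\theta)\sin((l-1)\theta)}{\cos\theta},\qquad\text{so that}\qquad 1-q_l=\frac{\cos(l\theta)\cos((l-1)\theta)}{\cos\theta}.$$

These numbers lie in $[0,1]$, and $q_{h+1}=1$. Write $s_r=\sin^2(r\theta)$. Cauchy–Schwarz, applied to $y-q_lz=(1-q_l)y+q_l(y-z)$, gives

$$\cos^2\theta\,(y-q_lz)^2\le(1-s_r)y^2+s_r(y-z)^2\qquad\text{for } r\in\{l-1,l\}.$$

We use this for step $j$ with $r=\lfloor j/2\rfloor$ and sum, obtaining

$$\cos^2\theta\,J(\mathbf q)\le\sum_{r=0}^h(s_{r+1}-s_r)\Phi_{2r+1}\le1 .$$

For the lower bound fix $0<\beta<\pi$ and $0<\lambda<1$. Let $a(t)=\frac\beta2\sec\big(\beta(t-\frac12)\big)$ on $[0,1]$, and let $a_l=a(l/h)$. Define

$$w_j=\frac{2a_{\lfloor j/2\rfloor}^2}{h^3},\qquad T_{2l+1}=\sqrt{1-W_{2l+1}},\qquad T_{2l}=\sqrt{1-W_{2l}}+\frac{\lambda a_l}{h^2}.$$

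Then $\tau=1$, $W_0=O(h^{-2})$, and $g_j=(-1)^j\lambda a_{\lfloor j/2\rfloor}h^{-2}+O(h^{-3})$. The energy tends to $\lambda^2$, so this is a profile for large $h$. Uniformly in $l$,

$$h^3V_l=4a_l^2+o(1),\qquad h^3G_l=2a_l^2+\lambda a'(l/h)+o(1).$$

The value is at least $1-2g_{2h+1}-\sum_lG_l^2/V_l$. Therefore

$$\liminf_{h\to\infty}h^2(\kappa_h-1)\ge2\lambda a(1)-\int_0^1\Big(a+\frac{\lambda a'}{2a}\Big)^2dt .$$

As $\lambda\to1$ the right-hand side tends to

$$\beta\sec\frac\beta2-\frac\beta4\int_{-\beta/2}^{\beta/2}(\sec u+\tan u)^2du=\beta\sec\frac\beta2-\beta\tan\frac\beta2+\frac{\beta^2}4\ \ge\ \frac{\beta^2}4 .$$

Letting $\beta\to\pi$ completes the proof. ∎

The restriction $q_l\in[0,1]$ will correspond to filters with $0\preceq P\preceq I$. The next lemma shows that removing it does not help the learner.

**Lemma 2.** *The sequence $\kappa_h$ is strictly decreasing. For every $h$ there is a profile of depth $h$ with energy one and all $w_j>0$, such that $J(\mathbf q)\ge\kappa_h$ for all $\mathbf q\in\mathbb R^h$.*

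*Proof.* We first record some properties of every optimal profile. Each $\Phi_{2l}$ is the cost of a zero-one vector, so $\Phi_{2l}\ge\kappa_h>1$. Since $w_j-2\tau g_j=\Phi_{j-1}-\Phi_j$, we get

$$2\tau g_j<w_j\ \text{ for odd } j,\qquad 2\tau g_j>w_j\ \text{ for even } j. \tag{5}$$

Together with (c), this implies $w_j>0$. Eq. (4) gives $\tau>0$, $T_{2l}>0$ and $T_{2l}^2>1-W_{2l}$. Hence, by (a) and (b),

$$T_{2l}>T_j\qquad\text{for all odd } j<2l. \tag{6}$$

The energy equals one. Otherwise we could add a small $t>0$ to every $T_{2l}$, which adds $2\tau t$ to every cost.

For $h\ge1$, Eq. (5) shows that the last three steps do not all have the same slope $g_j/w_j$. Merging them strictly lowers the energy. The merged profile has value at least $\kappa_h$ and is not optimal, so $\kappa_{h-1}>\kappa_h$.

It remains to find an optimal profile with $0\le\tau G_l\le V_l$ for all $l$, since then the unconstrained minimizer of $J$ lies in $[0,1]^h$. We make two passes. Each move keeps the profile optimal, so Eqs. (5) and (6) remain available.

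In the first pass we take $l=h,\dots,1$. If $G_l<0$, we lower $T_{2l-2}$ to $T_{2l}$. By Eq. (6) the energy does not increase. The minimum of the $l$th term over $[0,1]$ remains zero. For $l>1$ the number $G_{l-1}$ decreases, which cannot lower the value. After this pass all $G_l\ge0$.

In the second pass we take $l=1,\dots,h$. Suppose that $\tau G_l>V_l$. Slide point $2l$ a fraction $t$ of the way toward point $2l+1$. This transfers a part of step $2l+1$ to step $2l$, and by Cauchy–Schwarz the energy does not increase. At $t=1$ we would have $V_l-2\tau G_l=\Phi_{2l-2}-\Phi_{2l+1}>0$. We can therefore stop at some $t<1$ where $\tau G_l=V_l$.

Now $q_l=1$ is a minimizer. With $q_l=1$ and $q=q_{l+1}\in[0,1]$, the move changes the cost by

$$t(1-q)\big[(1+q)w_{2l+1}-2\tau g_{2l+1}\big],$$

where the increments are those before the move. This is nonnegative by Eq. (5), so the profile stays optimal. If $l<h$, then $G_{l+1}$ becomes $(1-t)G_{l+1}+tg_{2l+2}$, which is still nonnegative. Earlier terms are unchanged. ∎

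## 3 Version Space Algorithm

PST uses the noisy point in place of the missing feedback. We use instead the least favorable target that is consistent with the inputs so far, relaxed to a matrix $Z\in\mathcal K_k$. If $\tilde Q$ is a random orthogonal projection with mean $Z$ and $P$ is symmetric, then

$$e(P,Z,\mathbf x)^2:=\mathbb E\|P\mathbf x-\tilde Q\mathbf x\|^2=\|P\mathbf x\|^2-2\mathbf x^\top PZ\mathbf x+\mathbf x^\top Z\mathbf x .$$

The function $e$ is convex in $P$ and is at least $\|(P-Z)\mathbf x\|$. Its square is affine in $Z$, so the least favorable $Z$ solves a semidefinite program. The algorithm appears in Fig. 1. The budget limits only its filter; it stores all past inputs.

> **Parameters:** $k,\ R,\ \kappa,\ B$
>
> **Initialize:** $P_1=0$
>
> **Loop:** For $i=1,2,\dots,m$
>
> - Receive $\mathbf x_i$ and output $P_i\mathbf x_i$.
> - Let $Z_i$ maximize $e(P_i,Z,\mathbf x_i)$ over all $Z\in\mathcal K_k$ with $\|\mathbf x_j\|^2-\|\mathbf x_j\|_Z^2\le1$ for every $j\le i$. Call the maximum $e_i$.
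> - Set $\alpha_i=(e_i-\sqrt\kappa)_+/R^2$. If $\alpha_i=0$, keep $P_{i+1}=P_i$.
> - Otherwise set $\mathbf v_i=(P_i-Z_i)\mathbf x_i/e_i$, and let $P_{i+1}$ be the point of $\mathcal K_B$ nearest to $P_i-\frac{\alpha_i}2(\mathbf v_i\mathbf x_i^\top+\mathbf x_i\mathbf v_i^\top)$.

**Fig. 1.** The version space algorithm

### 3.1 Analysis

We need a single matrix of small rank that performs well against all the $Z_i$. The main obstacle is that $Z_i$ need not be consistent with inputs that arrive after round $i$.

Fix a sequence that has a target, and any probability distribution on its rounds. Discard the rounds of probability zero. Let $(\mathbf x,Z)$ denote $(\mathbf x_i,Z_i)$ at a random round. Given a partition of the rounds into cells, let $\bar{\mathbf x}$ be the conditional mean of $\mathbf x$ given its cell.

**Lemma 3.** *For every $\xi>0$ there is a constant $C_0=C_0(\xi,R)$ with the following property. Let $\Pi$ be an orthogonal projection of rank at most $p$, where $p\ge k$. Then there is a partition into at most $\exp(C_0p)$ cells for which $\mathbf u=\Pi\mathbf x+(I-\Pi)\bar{\mathbf x}$ satisfies*

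$$\mathbb E\|\mathbf x\|^2-\mathbb E\|\mathbf u\|_Z^2\le1+\xi .$$

*Proof.* Let $0<\rho\le1/2$. A ball of radius $R$ in dimension $p$ can be divided into at most $(1+4R/\rho)^p$ sets of diameter at most $\rho$. We start from a partition into at most $(1+R^2/\rho)(1+4R/\rho)^p$ cells, on each of which both $\Pi\mathbf x$ and $\|\mathbf x\|^2$ vary by at most $\rho$.

For a cell $A$ define

$$D_A=\max_{Y\in\mathcal K_k}\mathbb E\big[\|\mathbf x-\bar{\mathbf x}\|_Y^2\mid A\big].$$

The maximum is attained at a projection $Y_A$ of rank at most $k$. As long as $\sum_A\Pr(A)D_A>\rho^3$, we divide each cell $A$ into at most $(1+4R/\rho^2)^k$ parts, on each of which $Y_A\mathbf x$ varies by at most $\rho^2$. Let $\bar{\mathbf x}'$ be the new conditional mean, and let $A$ be the old cell of the random round. Then

$$\begin{aligned}\mathbb E\|\bar{\mathbf x}'\|^2-\mathbb E\|\bar{\mathbf x}\|^2&\ge\mathbb E\|Y_A(\bar{\mathbf x}'-\bar{\mathbf x})\|^2\\&=\mathbb E\|Y_A(\mathbf x-\bar{\mathbf x})\|^2-\mathbb E\|Y_A(\mathbf x-\bar{\mathbf x}')\|^2\ge\rho^3-\rho^4\ge\rho^3/2 .\end{aligned}$$

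The process stops after at most $2R^2/\rho^3$ refinements. The number of cells is thus at most $\exp(C_0p)$, where $C_0$ depends only on $\rho$ and $R$.

Consider a final cell $A$ with mean $\bar{\mathbf x}_A$. Let $t$ be the first round such that the rounds up to $t$ carry at least a $\rho$ fraction of the probability of $A$. Take any $i\in A$ with $i\ge t$. By the definition of $D_A$, some $j\in A$ with $j\le t$ satisfies $\|\mathbf x_j-\bar{\mathbf x}_A\|_{Z_i}^2\le D_A/\rho$. Since $j\le i$, the matrix $Z_i$ is consistent with $\mathbf x_j$, and so

$$\|\mathbf x_i\|^2-\|\bar{\mathbf x}_A\|_{Z_i}^2\le\rho+\|\mathbf x_j\|^2-\|\mathbf x_j\|_{Z_i}^2+2R\sqrt{D_A/\rho}\le1+\rho+2R\sqrt{D_A/\rho}.$$

The rounds before $t$ have conditional probability less than $\rho$, and for them the left-hand side is at most $R^2$. Averaging and using Jensen's inequality, we get

$$\mathbb E\|\mathbf x\|^2-\mathbb E\|\bar{\mathbf x}\|_Z^2\le1+\rho(1+R)^2 .$$

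Finally $\|\mathbf u-\bar{\mathbf x}\|\le\rho$, so replacing $\bar{\mathbf x}$ by $\mathbf u$ adds at most $2R\rho$. A small enough $\rho$ gives the lemma. ∎

The vector $\mathbf u$ is not linear in $\mathbf x$. To approach it with a linear filter we add the cell means to the subspace. The larger subspace needs a new partition, and each repetition costs one exponential.

**Lemma 4.** *Let $\kappa>\kappa_h$. There is a constant $C=C(h,\kappa,R)$ such that some matrix $0\preceq P\preceq I$ of rank at most $\exp_h(Ck)$ satisfies $\mathbb E\,e(P,Z,\mathbf x)^2\le\kappa$.*

*Proof.* Let $1+\xi=\kappa/\kappa_h$. We build subspaces $S_0\subseteq\dots\subseteq S_h$ with orthogonal projections $\Pi_0,\dots,\Pi_h$. Let $S_0$ be the range of a target. For $l<h$, apply Lemma 3 to $\Pi_l$. Call the resulting vector $\mathbf u_{2l+1}$, and let $S_{l+1}$ be the span of $S_l$ and the cell means. Put also $\mathbf u_{2l}=\Pi_l\mathbf x$ and $\mathbf u_{2h+1}=\mathbf x$.

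With $C_1=C_0+1$ we have $\dim S_l\le p_l$, where $p_0=k$ and $p_{l+1}=\exp(C_1p_l)$. Since $2C_1p_{l+1}\le\exp(2C_1p_l)$, it follows that $\dim S_h\le\exp_h(2C_1k)$.

Enlarge the probability space by drawing, given the round, an orthogonal projection $\tilde Q$ with mean $Z$. We work with random vectors under the inner product $\langle\mathbf a,\mathbf b\rangle=\mathbb E\,\mathbf a^\top\mathbf b$.

Let $H_{2l}$ be the space of $S_l$-valued random vectors. For $l<h$, let $H_{2l+1}$ be the sum of $H_{2l}$ and the space of $S_{l+1}$-valued vectors that are constant on the cells of the $l$th partition. Let $H_{2h+1}$ be the whole space. These spaces are nested, and $\mathbf u_j$ is the orthogonal projection of $\mathbf x$ onto $H_j$. Indeed, for $l<h$ the difference $\mathbf x-\mathbf u_{2l+1}$ takes values in $S_l^\perp$ and has mean zero on each cell. Consequently the steps $\mathbf u_j-\mathbf u_{j-1}$ are pairwise orthogonal.

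Write $(I-\tilde Q)\mathbf x=\tau\mathbf n$, where $\tau>0$ and $\langle\mathbf n,\mathbf n\rangle=1$. If this vector vanishes, take $\tau=0$ and $\mathbf n=0$. Define

$$W_j=\mathbb E\|\mathbf x-\mathbf u_j\|^2,\qquad T_j=\langle\mathbf n,\mathbf u_j\rangle .$$

Then $T_{2h+1}=\tau$. Condition (a) holds by the choice of $S_0$, and (c) is Bessel's inequality. Since $\tilde Q\mathbf n=0$, for odd $j$ we have

$$T_j^2+W_j\le\mathbb E\|(I-\tilde Q)\mathbf u_j\|^2+\mathbb E\|\mathbf x-\mathbf u_j\|^2=\mathbb E\|\mathbf x\|^2-\mathbb E\|\mathbf u_j\|_Z^2\le1+\xi .$$

The last step is Lemma 3 or, for $j=2h+1$, the consistency of $Z_i$ with $\mathbf x_i$.

Dividing each $W_j$ by $1+\xi$ and each $T_j$ by $\sqrt{1+\xi}$ therefore yields a profile. This divides the cost by $1+\xi$. Hence some $\mathbf q\in[0,1]^h$ has cost $J(\mathbf q)\le\kappa$ before the division. Set

$$P=\Pi_0+\sum_{l=1}^h(1-q_l)(\Pi_l-\Pi_{l-1}).$$

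Then $P\mathbf x-\tilde Q\mathbf x=\tau\mathbf n-\sum_{j\ge1}q_{\lceil j/2\rceil}(\mathbf u_j-\mathbf u_{j-1})$, whose squared norm is exactly $J(\mathbf q)$. ∎

The loss bound follows by choosing the distribution according to the step sizes.

**Theorem 1.** *Let $\kappa>\kappa_h$, let $C=C(h,\kappa,R)$ be as in Lemma 4, and run the algorithm of Fig. 1 with $B=\exp_h(Ck)$. Then in every dimension, for every sequence with $\|\mathbf x_i\|\le R$ and every target $Q$ for it,*

$$\sum_i\ell_{\kappa\epsilon}(Q\mathbf x_i,P_i\mathbf x_i)\le BR^2 .$$

*Proof.* The target is feasible in every maximization, so the loss on round $i$ is at most $(e_i-\sqrt\kappa)_+^2=R^4\alpha_i^2$. We may assume that some $\alpha_i$ is positive. Apply Lemma 4 with probabilities proportional to $\alpha_i$. By Jensen's inequality we obtain $P\in\mathcal K_B$ with

$$\sum_i\alpha_i\,e(P,Z_i,\mathbf x_i)\le\sqrt\kappa\sum_i\alpha_i. \tag{7}$$

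When $\alpha_i>0$, the matrix $\frac12(\mathbf v_i\mathbf x_i^\top+\mathbf x_i\mathbf v_i^\top)$ is the gradient of $e(\cdot,Z_i,\mathbf x_i)$ at $P_i$, and its norm is at most $R$. Passing to the nearest point of $\mathcal K_B$ does not increase the distance to $P$. By convexity,

$$\|P_i-P\|^2-\|P_{i+1}-P\|^2\ge2\alpha_i\big(e_i-e(P,Z_i,\mathbf x_i)\big)-R^2\alpha_i^2 .$$

Summing over $i$ and using Eq. (7) gives $B\ge\|P\|^2\ge R^2\sum_i\alpha_i^2$. ∎

We make two comments. First, for $\kappa=4$ any target satisfies Eq. (7) by the triangle inequality, so $B=k$ suffices.

Second, the rank can be bounded as well. Run the algorithm with some $\kappa'\in(\kappa_h,\kappa)$, and let $\gamma=\sqrt\kappa-\sqrt{\kappa'}$. Filter with the matrix obtained from $P_i$ by zeroing its eigenvalues below $\gamma/R$. The output moves by at most $\gamma$, so the loss bound holds at tolerance $\kappa\epsilon$. The rank is at most $BR/\gamma$. After increasing $C$, all three conditions in Eq. (2) hold together.

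## 4 Hard Sequences

We now turn a profile into an input distribution. At depth zero the idea is simple. Take exponentially many nearly orthogonal unit vectors $\mathbf s$ in a $k$-dimensional subspace. Give each its own noise direction $\mathbf f$ outside the subspace, and present the points $L\mathbf s+\mathbf f$, where $L$ is large. The subspace can be tilted to pass through $L\mathbf s+2\mathbf f$ for any one pair, with little effect on the other points. A small filter removes most of the directions $\mathbf f$, and so errs by about two.

A filter of exponential size can keep all these directions. We then place a second component in the same space, which the filter would prefer to remove. This component takes exponentially many values in turn, and each value receives its own direction in a new space. The construction repeats this step $h$ times.

Fix $h$ and a small $\mu>0$, and let $\eta=\mu^2/20$. Given $B\ge k$, define

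$$D=\lceil B/\mu^2\rceil,\qquad d_0=k-2h,\qquad d_{l+1}=\min\{D,\lfloor\exp(\eta d_l)\rfloor\},\qquad b_l=\lceil3\log_2d_{l+1}\rceil$$

for $l=0,\dots,h$. For large $k$ both sequences are nondecreasing. If the cap $D$ is never reached, then $\eta d_{l+1}/2\ge\exp(\eta d_l/2)$ for every $l$. It follows that, for large $k$,

$$B\le\exp_{h+1}(\eta k/4)\quad\Longrightarrow\quad d_{h+1}=D. \tag{8}$$

Assume that $d\ge(h+2)D$. Choose mutually orthogonal subspaces $U_0,\dots,U_{h+1}$ of dimensions $d_0,\dots,d_{h+1}$. In this section $\Pi_l$ denotes the projection onto $U_l$. The inputs are indexed by strings $\omega\in\{0,1\}^{b_h}$, and $\mathbb E_\omega$ is the uniform average.

**Lemma 5.** *If $k$ is large enough in terms of $h$ and $\mu$, there are unit vectors $\mathbf f_j(\omega)\in U_{\lceil j/2\rceil}$, for $j=0,\dots,2h+1$, with the following properties.*

1. *The vector $\mathbf f_j(\omega)$ depends only on the first $b_{\lfloor j/2\rfloor}$ bits of $\omega$.*
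2. *We have $|\mathbf f_j(\omega)^\top\mathbf f_{j'}(\omega')|\le\mu$, unless $j=j'$ and $\omega,\omega'$ agree on those bits.*
3. *We have $\mathbb E_\omega\mathbf f_j\mathbf f_{j'}^\top=0$ for $j\ne j'$, and $\mathbb E_\omega\mathbf f_j\mathbf f_j^\top=\Pi_l/d_l$ with $l=\lceil j/2\rceil$.*

*Proof.* Fix an orthonormal basis of each $U_l$. For $l=\lceil j/2\rceil$, let the $s$th coordinate of $\mathbf f_j(\omega)$ be $\sigma_{j,s}(-1)^{\chi_{j,s}\cdot\omega}/\sqrt{d_l}$. Here $\sigma_{j,s}$ is a uniform sign, and $\chi_{j,s}$ is a uniform binary string supported on the first $b_{\lfloor j/2\rfloor}$ positions. All these choices are independent. Property 1 is immediate.

Property 3 holds if all the strings $\chi_{j,s}$ are distinct. Call $\lfloor j/2\rfloor$ the level of such a string. At most $(2h+2)d_{r+1}$ strings have level at most $r$. A pair whose higher level is $r$ coincides with probability $2^{-b_r}\le d_{r+1}^{-3}$. Thus property 3 fails with probability at most $\sum_r(2h+2)^2/d_{r+1}$.

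For property 2 we need only consider two vectors in the same $U_l$. Outside the excluded case, their inner product is the average of $d_l$ independent uniform signs. The vectors in $U_l$ are indexed by at most $4\exp(3\eta d_l)$ choices of $j$ and a prefix. By Hoeffding's inequality, property 2 fails in $U_l$ with probability at most

$$32\exp(6\eta d_l-\mu^2d_l/2)=32\exp(-\mu^2d_l/5).$$

Since every $d_l\ge k-2h$, the total failure probability is less than one for large $k$. ∎

Take the profile of Lemma 2. For $j\ge1$ set $z_j=\sqrt{w_j}$ and $\nu_j=g_j/z_j$. Set $z_0=1/\mu$ and $\nu_0=\mu T_0$. Then

$$\sum_{j\ge1}\nu_j^2=1,\qquad\sum_{i\le j}\nu_iz_i=T_j,\qquad\sum_{i>j}z_i^2=W_j,\qquad J(\mathbf q)=\sum_{j\ge1}(\tau\nu_j-q_{\lceil j/2\rceil}z_j)^2. \tag{9}$$

Define

$$\mathbf x(\omega)=\sum_{j\ge0}z_j\mathbf f_j(\omega),\qquad\mathbf n(\omega)=\sum_{j\ge0}\nu_j\mathbf f_j(\omega),\qquad F(\omega)=U_0+\operatorname{span}\{\mathbf f_j(\omega):j\ge1\}.$$

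Let $Q(\omega)$ be the projection onto the orthogonal complement of $\mathbf n(\omega)$ within $F(\omega)$. Its rank is at most $d_0+2h=k$.

### 4.1 Analysis

The next lemma shows that each $Q(\omega)$ nearly fits all the points, while no small filter comes close to all the clean points. The constants in $O(\cdot)$ depend only on $h$ and the fixed profile.

**Lemma 6.** *For all $\omega,\omega'$ we have $\|\mathbf x(\omega')-Q(\omega)\mathbf x(\omega')\|^2\le1+O(\mu)$. If $d_{h+1}=D$, then every matrix $P$ with budget $B$ satisfies*

$$\mathbb E_\omega\|P\mathbf x(\omega)-Q(\omega)\mathbf x(\omega)\|^2\ge\kappa_h-O(\mu).$$

*Proof.* We omit the argument $\omega$ and write $\mathbf x'=\mathbf x(\omega')$. Since $\mathbf n\in F$,

$$\|\mathbf x'-Q\mathbf x'\|^2=\operatorname{dist}(\mathbf x',F)^2+(\mathbf n^\top\mathbf x')^2/\|\mathbf n\|^2 .$$

Lemma 5 gives $\|\mathbf n\|^2=1+O(\mu)$. The large coefficient $z_0$ does not affect the distance, because $U_0\subseteq F$. It enters the inner product only through $\nu_0z_0=T_0$.

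If $\omega$ and $\omega'$ differ within their first $b_0$ bits, then $\mathbf n^\top\mathbf x'=O(\mu)$, and the squared distance is at most $W_0+O(\mu)$. The first claim then follows from (a).

Otherwise let $r$ be the largest index for which they agree on the first $b_r$ bits, and let $j=2r+1$. The terms of $\mathbf x'$ up to index $j$ lie in $F$, so the squared distance is at most $W_j+O(\mu)$. Also $\mathbf n^\top\mathbf x'=T_j+O(\mu)$. The first claim now follows from (b).

We turn to the second claim. Since $\mathbf x\in F$ and $\mathbf n^\top\mathbf x=\tau+O(\mu)$, the clean point $Q\mathbf x$ is within $O(\mu)$ of $\mathbf y=\mathbf x-\tau\mathbf n$. By the triangle inequality in $L^2$, it suffices to prove the bound with $\mathbf y$ in place of $Q\mathbf x$.

Let $A_j=z_jP-(z_j-\tau\nu_j)I$, so that $P\mathbf x-\mathbf y=\sum_jA_j\mathbf f_j$. Property 3 of Lemma 5 gives

$$\mathbb E_\omega\|P\mathbf x-\mathbf y\|^2=\sum_{j\ge0}\frac{\|A_j\Pi_{\lceil j/2\rceil}\|^2}{d_{\lceil j/2\rceil}}. \tag{10}$$

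Put $t_l=\operatorname{Tr}(P\Pi_l)/d_l$. For $l=\lceil j/2\rceil$, Cauchy–Schwarz shows that the $j$th term is at least

$$\big(\operatorname{Tr}(A_j\Pi_l)/d_l\big)^2=\big(\tau\nu_j-(1-t_l)z_j\big)^2 .$$

We claim that the term with $j=2h+1$ is at least $(\tau\nu_j-z_j)^2-O(\mu)$, and check the three cases of Eq. (2).

- If $\operatorname{rank}(P)\le B$, then $P$ vanishes on a subspace of $U_{h+1}$ of dimension at least $(1-\mu^2)D$. On that subspace $A_j$ acts as the scalar $\tau\nu_j-z_j$.
- If $\|P\|^2\le B$, then $|t_{h+1}|\le\sqrt{B/D}\le\mu$.
- If $P\succeq0$ and $\operatorname{Tr}(P)\le B$, then $0\le t_{h+1}\le\mu^2$.

Set $q_l=1-t_l$ for $1\le l\le h$. By Eq. (9), the sum in Eq. (10) is at least $J(\mathbf q)-O(\mu)$. By Lemma 2, $J(\mathbf q)\ge\kappa_h$. ∎

Since all the projections fit all the points, the inputs reveal nothing about which projection is used to score the learner. This yields the lower bound.

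**Theorem 2.** *Let $0<\kappa<\kappa_h$. There are positive constants $c,k_0,R_0$, depending only on $h$ and $\kappa$, with the following property. Suppose that $k\ge k_0$, $R\ge R_0$ and*

$$k\le B\le\min\{cd,\ \exp_{h+1}(ck)\}.$$

*Then for every randomized algorithm with budget $B$ and every $m$, there are a sequence of $m$ points in $\mathbb R^d$ of norm at most $R$ and a target $Q$ for it such that*

$$\mathbb E\sum_{i=1}^m\ell_{\kappa\epsilon}(Q\mathbf x_i,P_i\mathbf x_i)\ge\frac{cm}{B^3}.$$

*The bound also holds in expectation for i.i.d. inputs from a distribution known to the algorithm.*

*Proof.* Let $\gamma=(\sqrt{\kappa_h}-\sqrt\kappa)/2$. By Lemma 6 we can multiply all the points by a factor $1-O(\mu)$ so that every $Q(\omega)$ is a target for every sequence of them. Fix $\mu$ so small that, after this scaling, the second bound of Lemma 6 is at least $(\sqrt\kappa+\gamma)^2$.

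This choice determines $k_0$ and $R_0=1/\mu+O(1)$. For small enough $c$, the hypotheses give $d\ge(h+2)D$, and Eq. (8) gives $d_{h+1}=D$.

Every $t\ge0$ satisfies $t\le\sqrt\kappa+(t-\sqrt\kappa)_+$. By the triangle inequality in $L^2$, every $P$ with budget $B$ therefore satisfies

$$\mathbb E_\omega\,\ell_{\kappa\epsilon}\big(Q(\omega)\mathbf x(\omega),P\mathbf x(\omega)\big)\ge\gamma^2. \tag{11}$$

Draw $\omega^*,\omega_1,\dots,\omega_m$ independently and uniformly. Present $\mathbf x_i=\mathbf x(\omega_i)$, and take $Q=Q(\omega^*)$. The matrix $P_i$ is independent of the pair $(\omega_i,\omega^*)$. The event $\omega_i=\omega^*$ has probability $2^{-b_h}\ge1/(2D^3)$, and given this event the common string is uniform. By Eq. (11), each round has expected loss at least $\gamma^2/(2D^3)\ge c/B^3$. Averaging yields a fixed sequence and target. ∎

The theorem also applies in moderate dimension. As long as $d$ is below the tower, and large compared with $k$, bounded loss requires a budget that is a constant fraction of $d$. Up to a constant factor, this is the budget of the identity matrix.

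## 5 The Trade-off Between Tolerance and Budget

The two bounds meet between every pair of consecutive thresholds.

**Theorem 3.** *Let $h\ge1$ and $\kappa_h<\kappa<\kappa_{h-1}$, and fix $R\ge R_0(\kappa)$. There are constants $c=c(\kappa)>0$ and $C=C(\kappa,R)$ such that, for all large $k$,*

$$\exp_h(ck)\le B^*(\kappa,k,R)\le\exp_h(Ck).$$

*The same holds if the budget is defined by any one of the three conditions in Eq. (2). For $\kappa=1+\delta$, the height satisfies $h=(1+o(1))\,\pi/(2\sqrt\delta)$ as $\delta\to0$.*

*Proof.* The lower bound is Theorem 2 at depth $h-1$, in a large enough dimension. The upper bound is Theorem 1 together with the second comment after it. The estimate of $h$ follows from Lemma 1. ∎

We can now verify the examples in Sec. 1. Lemma 1 gives $\kappa_1\le2$ and $\kappa_2\le4/3$. Consider the profile

$$(1,1),\qquad\big(\tfrac7{16},\tfrac34\big),\qquad\big(\tfrac7{32},\tfrac{37}{32}\big),\qquad(0,1).$$

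Its value is $3/2$, attained at $q_1=1/5$. Its energy is $\frac19+\frac{169}{224}+\frac{25}{224}<1$, so it is not optimal, and $\kappa_1>3/2$. Thus $\kappa=3$ lies in the singly exponential range, and $\kappa=3/2$ lies in the doubly exponential range.

In summary, the tolerance in Eq. (1) can be brought arbitrarily close to the noise level with a budget independent of the ambient dimension, but each threshold crossed costs another exponential. Several questions remain. We have not determined the budget exactly at $\kappa=\kappa_h$ for $h\ge1$, nor found a closed form for these constants. The lower bound needs $k$ and $R$ to be large in terms of $\kappa$, and the trade-off for small fixed $k$ is open. Finally, the loss per round in Theorem 2 decreases polynomially with $B$. It would be useful to know the best rate when a small positive average loss is acceptable.
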